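# A SHORT PROOF OF THE HAUSDORFF RATES FOR PLUG-IN SUPPORT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Cuevas and Fraiman (1997) estimated the compact support of a density by thresholding a kernel estimator. We give a short, self-contained proof of their theorem on Hausdorff rates, which concerns standard supports and densities bounded away from zero on them. The upper bound comes from Markov's inequality applied to one integral, and the lower bound from Chebyshev's inequality applied to another. No uniform law of large numbers, theorem on spacings, covering or packing is needed.

The lower bound (for a bounded density, a compact-supported kernel and threshold zero) is obtained for all bandwidths at once. Their two theorems on the distance in measure are also recovered.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 60D05.

*Key words and phrases.* Support estimation, kernel estimators, Hausdorff metric, standard sets, vacancy.

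## 1. Introduction.

**1.1. *The problem and its earlier proofs.*** Let $X_1,X_2,\dots$ be independent observations from a distribution $P_X$ on $\mathbb R^d$ with density $f$ and compact support $S$. We take $f=0$ off $S$ and disregard the null event that some $X_i\notin S$. Given a probability density $K$, bandwidths $h=h_n>0$ and thresholds $\alpha_n\ge0$ tending to zero, the *plug-in estimator* of $S$ is

$$S_n=\{\hat f_n>\alpha_n\},\qquad \hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

If $\alpha_n=0$ and $K$ is uniform on the closed unit ball, this is the union of balls studied by Devroye and Wise (1980). The error is measured by

$$d_\mu(T,S)=\mu_L(T\,\Delta\,S)\quad\text{or}\quad d_H(T,S)=\inf\{\varepsilon>0:T\subset S^\varepsilon,\ S\subset T^\varepsilon\},$$

where $\mu_L$ is Lebesgue measure and $S^\varepsilon$ is the open $\varepsilon$-neighborhood of $S$.

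Our subject is Theorem 3 of Cuevas and Fraiman (1997), hereafter CF, which gives rates in $d_H$ and shows that they cannot be improved when the threshold is zero and the kernel has compact support. Their upper bound depends on a uniform strong law for $\hat f_n$, quoted from Prakasa Rao (1983). Their lower bound is written out for the uniform density on a cube. It separates several regimes of $h_n$ and then invokes the limit law of Janson (1987) for the maximal spacing.

More elementary arguments are available for the related problem of covering $S$ by balls centered at the sample. Cuevas and Rodríguez-Casal [(2004), Theorem 3] bound the distance from the sample to $S$. Reznikov and Saff [(2016), Theorems 2.1 and 2.2] bound it on both sides, using maximal separated sets and inclusion–exclusion. Penrose [(2023), Section 6.1] treats multiple coverage through covering and packing numbers and Chernoff bounds. These are the closest works to ours. The method in this line of work is to construct a finite family of balls, estimate its size, estimate the probability for each ball, and combine the estimates.

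**1.2. *Integrating instead of discretizing.*** Write $B(x,r)$ for the closed ball, $\omega_d=\mu_L(B(0,1))$, and $N(x,r)=\#\{i\le n:X_i\in B(x,r)\}$. We replace the finite families of balls by the two integrals

$$W=\int_Se^{-N(y,r)}\,P_X(dy),\qquad V=\int_SI_{\{N(y,r)=0\}}\,P_X(dy).$$

The mean of $W$ controls $\hat f_n$ from below on all of $S$. The variance of $V$ produces a hole in the sample. Two linear inequalities then eliminate the bandwidth from the lower bound.

The ingredients are old. The exponential moment is that of Chernoff (1952), and bounding a supremum by an integral over nearby points is a familiar device. The variable $V$ is a *vacancy*, whose moments, and their use in bounding coverage probabilities, are classical [Robbins (1944), Hall (1984, 1988)]. Our contribution is the resulting proof, in particular the use of (7) and the elimination of $h$ in (10).

The following two assumptions will recur.

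(A) $f>a>0$ on $S$, and $S$ is *standard*: for each $\lambda>0$ there is $\delta>0$ such that $\mu_L(B(x,r)\cap S)\ge\delta\omega_dr^d$ for all $x\in S$ and $0<r\le\lambda$.

(K0) $K\ge c_1$ on $B(0,r_1)$, for some $c_1,r_1>0$.

Under (A), with $m=a\delta\omega_d$,

$$P_X(B(x,r))\ge mr^d\qquad(x\in S,\ 0<r\le\lambda).\tag{2}$$

Since $N(x,r)$ is binomial and $1-e^{-1}>1/2$, for the same $x$ and $r$ we have

$$Ee^{-N(x,r)}=\big[1-(1-e^{-1})P_X(B(x,r))\big]^n\le e^{-nmr^d/2}.\tag{3}$$

Under (K0),

$$\hat f_n(x)\ge c_1N(x,r_1h)/(nh^d).\tag{4}$$

Theorems are numbered as in CF. Section 2 disposes of the two results on $d_\mu$. The main proof is in Section 3, which does not depend on Section 2. Section 4 contains some remarks.

## 2. Consistency and rates in measure.

**2.1. *Arbitrary density estimators.*** In this subsection only, $S_n=\{f_n>\alpha_n\}$, where $f_n$ is any density estimator and $0<\alpha_n\downarrow0$. Put $L_n=\int|f_n-f|$ and $a_n=\mu_L(\{f\le2\alpha_n\}\cap S)$. The argument here is that of CF, abridged.

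**THEOREM 1.** (a) *If $\mu_L(\{f=0\}\cap S)=0$ and $L_n/\alpha_n\to0$ a.s. (or in probability), then $d_\mu(S_n,S)\to0$ in the same sense.*

(b) *If $\rho_n>0$, $\rho_nL_n\to0$ in probability and $\rho_n\alpha_na_n\to0$, then $d_\mu(S_n,S)/[a_n+(\rho_n\alpha_n)^{-1}]\to0$ in probability.*

(c) *Suppose that $n^\rho L_n\to0$ in probability and $\mu_L(\{f<t\}\cap S)=O(t^\gamma)$ as $t\downarrow0$. If $\alpha_n=n^{-\alpha}$ with $0<\alpha<\rho$ and $\rho-\alpha<\alpha\gamma$, then $n^{\rho-\alpha}d_\mu(S_n,S)\to0$ in probability. If the condition on $f$ holds for every $\gamma>0$, any rate $n^\beta$ with $\beta<\rho$ is attainable.*

PROOF. At each point of $S_n\Delta S$ outside $\{f\le2\alpha_n\}\cap S$ we have $|f_n-f|>\alpha_n$. Hence

$$d_\mu(S_n,S)\le a_n+L_n/\alpha_n.$$

In (a), $a_n\downarrow0$. In (b), multiply by $\rho_n\alpha_n$. In (c), apply this with $\rho_n=n^\rho$ and $a_n=O(n^{-\alpha\gamma})$; for the last claim take $\alpha$ small and then $\gamma$ large. □

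**2.2. *Standard supports.*** We return to (1), with bounded bandwidths, as the proof in CF also requires. Let $\Delta(S;t)=\mu_L(S^t)-\mu_L(S)$.

**THEOREM 2.** *Assume* (A) *and* (K0), *that $K=0$ outside $B(0,r_2)$, and that $\sup_nh_n<\infty$. For some $c_4>0$ and all large $n$,*

$$Ed_\mu(S_n,S)\le\mu_L(S)e^{-c_4nh^d}+\Delta(S;r_2h).\tag{5}$$

*In particular, if $\Delta(S;t)=O(t)$ as $t\downarrow0$ and $h_n=n^{-s}$ with $0<s<1/d$, then $Ed_\mu(S_n,S)=O(n^{-s})$.*

PROOF. Apart from finitely many spheres, $S_n$ lies in $S^{r_2h}$, so $\mu_L(S_n\setminus S)\le\Delta(S;r_2h)$. Take $\lambda=r_1\sup_n h_n$ and $c_4=mr_1^d/4$. Once $\alpha_n\le c_1c_4$, (4), Markov's inequality and (3) give, for $x\in S$,

$$P\{x\notin S_n\}\le P\{N(x,r_1h)\le c_4nh^d\}\le e^{c_4nh^d}e^{-2c_4nh^d}.$$

Integrate over $S$. □

CF state (5) with $c_3h^dR$ in place of $\mu_L(S)$, where $R$ is the least number of balls of radius $r_1h/2$ centered in $S$ that cover $S$. Their form follows because $\mu_L(S)\le\omega_d(r_1h/2)^dR$.

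## 3. Rates in the Hausdorff metric.

Put $\ell_n=(\log n/n)^{1/d}$ and take $\lambda=1$ in (2). The bandwidth condition is

(H1) $h_n\to0$ and $nh_n^d/\log n\to\infty$.

**THEOREM 3.** *Assume* (A), *and let $S_n$ be given by* (1).

(a) *Assume* (K0) *and* (H1), *and let $\beta_n\uparrow\infty$ with $\beta_nh_n\to0$. Suppose that either*

 (i) *$\|u\|^{d+1}K(u)\to0$ as $\|u\|\to\infty$, $\alpha_n>0$ and $\beta_n^{d+1}h_n/\alpha_n$ is bounded; or*

 (ii) *$K$ vanishes outside a compact set.*

*Then $\beta_nd_H(S_n,S)\to0$ a.s. In case* (ii), *every $\beta_n\uparrow\infty$ with $\beta_n=o(1/\ell_n)$ is attained by a suitable choice of $h_n$.*

(b) *Let $f$ be bounded, let $\alpha_n=0$, and let $K$ be any density vanishing outside a compact set. There is $c>0$, depending only on $f$ and $K$, such that, with probability tending to one,*

$$d_H(S_n,S)\ge c\,\ell_n\quad\text{for all }h>0.\tag{6}$$

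*Consequently, whatever the bandwidths, if $1/\ell_n=O(\beta_n)$ then $\beta_nd_H(S_n,S)$ does not tend to zero in probability.*

PROOF. (a) Let $r=r_1h/2$ and $p=mr^d$, and define $W$ with this $r$. By (H1), $r\le1$ and $np\ge12\log n\ge 1$ for large $n$. If $x\in S$ and $y\in B(x,r)$, then $B(y,r)\subset B(x,2r)$. Restricting the integral $W$ to $B(x,r)$ and using (2), we obtain

$$W\ge p\,e^{-N(x,2r)}\qquad\text{for all }x\in S.\tag{7}$$

By (3) and Fubini's theorem, $EW\le e^{-np/2}$. Markov's inequality gives

$$P\{W\ge pe^{-np/4}\}\le p^{-1}e^{-np/4}\le n\cdot n^{-3}.$$

By the Borel–Cantelli lemma and (7), almost surely, for all large $n$, $N(x,r_1h)>np/4$ at every $x\in S$. Then (4) yields $\hat f_n>c_1mr_1^d/2^{d+2}$ on $S$. Since $\alpha_n\to0$,

$$S\subset S_n\quad\text{eventually, a.s.}\tag{8}$$

The other inclusion is the deterministic tail estimate of CF. Fix $\varepsilon>0$ and put $s_n=\varepsilon/(\beta_nh)\to\infty$. All the $X_i$ lie in $S$, so for $x\notin S^{\varepsilon/\beta_n}$,

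$$\hat f_n(x)\le h^{-d}\sup_{\|u\|\ge s_n}K(u).$$

In case (ii) the right side is eventually zero. In case (i) it is $o(h^{-d}s_n^{-d-1})=o(\beta_n^{d+1}h)=o(\alpha_n)$. In both cases $S_n\subset S^{\varepsilon/\beta_n}$ for large $n$. Together with (8), this proves $\beta_nd_H(S_n,S)\to0$ a.s.

Finally, if $\beta_n\ell_n\to0$, take $h_n=(\ell_n/\beta_n)^{1/2}$. Then $\beta_nh_n=\ell_n/h_n=(\beta_n\ell_n)^{1/2}\to0$, so (H1) holds as well.

(b) Let $M=\omega_d\sup f$ and $q=(\log n)/(2n)$. Now define $r$ by $M(2r)^d=q$. Thus $r$ is a constant multiple of $\ell_n$, and every ball of radius $2r$ has probability at most $q$. With $J(y)=I_{\{N(y,r)=0\}}$ and $V=\int_SJ\,dP_X$, we have $EV\ge(1-q)^n$.

If $\|y-z\|>2r$, the balls $B(y,r)$ and $B(z,r)$ are disjoint. Calling their probabilities $b$ and $b'$,

$$\operatorname{Cov}(J(y),J(z))=(1-b-b')^n-(1-b)^n(1-b')^n\le0.$$

If $\|y-z\|\le2r$, the covariance is at most $EJ(y)$. Integrating in $z$ and then in $y$ gives $\operatorname{Var}V\le q\,EV$. By Chebyshev's inequality,

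$$P\{V=0\}\le\frac q{EV}\le\frac q{(1-q)^n}\sim\frac{\log n}{2\sqrt n}\to0.\tag{9}$$

Next, $S_n=\bigcup_{i\le n}(X_i+hA)$ with $A=\{K>0\}$. Choose $r_2$ with $A\subset B(0,r_2)$, a nonzero $v\in A$, and a point $x_0$ maximizing $\langle x,v\rangle$ over $S$. Put $\kappa=\|v\|/r_2\in(0,1]$. By (2), for large $n$,

$$P\{N(x_0,\kappa r/2)=0\}\le\exp\big(-nm(\kappa r/2)^d\big)\to0.$$

So, with probability tending to one, some $y\in S$ is farther than $r$ from the whole sample, and some $X_j$ lies within $\kappa r/2$ of $x_0$. This event does not involve $h$. On it, $D=d_H(S_n,S)$ satisfies

$$D\ge r-r_2h,\qquad D\ge\kappa r_2h-\kappa r/2.\tag{10}$$

The first inequality holds because every point of $S_n$ is within $r_2h$ of the sample, hence at distance at least $r-r_2h$ from $y$. For the second, $X_j+hv$ belongs to $S_n$, and for every $x\in S$,

$$\|X_j+hv-x\|\ge\frac{\langle X_j+hv-x_0,v\rangle}{\|v\|}\ge h\|v\|-\kappa r/2.$$

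Adding $\kappa$ times the first inequality in (10) to the second cancels $h$ and leaves $(1+\kappa)D\ge\kappa r/2$. Hence $D\ge\kappa r/4$, which is (6). If $1/\ell_n\le C\beta_n$, it follows that $\beta_nD\ge c/C$ with probability tending to one. □

COMMENTS. (a) Theorem 3 contains Theorem 3 of CF, since their kernel conditions (K2) and (K3) include (K0) and the decay required in (i). Part (a) does not use their further assumptions that $f$ is bounded and that $K$ is bounded, Lipschitz and radially decreasing.

(b) Part (b) is proved for each standard support and each density bounded above and away from zero on it, with no reduction to the cube. As (6) is simultaneous in $h$, it also applies to bandwidths chosen from the data.

## 4. Final remarks.

**4.1. *Why the uniform law is not needed.*** The inclusion (8) asks only that $\hat f_n$ stay above a positive constant on $S$. Two-sided closeness to $E\hat f_n$ is much more than this. Inequality (7) supplies the one-sided statement at all points simultaneously, so the net, its cardinality bound, the binomial tail bound and the union bound give way to a single application of Markov's inequality. Similarly, the lower bound needs one hole of order $\ell_n$, which (9) provides without the distribution of the largest one.

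**4.2. *The critical bandwidth.*** The proof of (8) used (H1) only to ensure $r\le1$ and $np\ge12\log n$. Assume (A) and (K0), let $K$ vanish outside $B(0,r_2)$, and take $h_n=C\ell_n$ with $m(r_1C/2)^d\ge12$. Then (8) still holds, and $d_H(S_n,S)\le r_2C\ell_n$ eventually, a.s. For bounded $f$ and $\alpha_n=0$, the order in (6) is therefore exact. For unions of balls this upper bound is known from Cuevas and Rodríguez-Casal (2004), with a better constant.
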